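\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CV}{\operatorname{CVaR}_\tau}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Vh}{\widehat V}
\newcommand{\Vt}{\widetilde V}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\ch}{\widehat c}
\newcommand{\catso}{\texttt{CATSO}}
\newcommand{\patso}{\texttt{PATSO}}

\title{Beyond Posterior Tails: A Short Convergence Proof for\\ Distributional Monte-Carlo Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trinh, Nguyen, Nguyen and Dam recently introduced \catso{} and \patso{}, two Thompson-sampling tree-search algorithms for nested conditional value-at-risk (CVaR). Their main theorem bounds the expected root error after $n$ rollouts by $O(n^{-1/2})$, and its proof rests on large deviations of Dirichlet posteriors. We give a short proof that treats both algorithms together and uses only the variance of the posterior. The exploration bonus does the rest: outside $O(\sqrt n)$ rounds, every action has already been tried often enough for Chebyshev's inequality to suffice. The proof also removes the factor $1/\tau$ from the discretization bias of \catso{}, where $\tau$ is the risk level. With higher moments, the same lemmas verify the theorem's concentration hypothesis when leaves are evaluated by independent rollouts, subject to a rounding margin for \catso{}.
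\end{abstract}

\section{Introduction}

Monte-Carlo Tree Search (MCTS) runs a bandit algorithm at every node of a planning tree~\cite{ks}. Its analysis is delicate because the payoffs seen at a node drift while the subtree below it is being searched. Trinh et al.~\cite{source} study a risk-sensitive version in which each edge stores a distribution. An action is scored by the CVaR of a random Dirichlet reweighting of that distribution, plus a polynomial bonus. Their main result~\cite[Theorem~5.6]{source} is an $O(n^{-1/2})$ bound on the root value error.

Their proof splits CVaR superlevel sets into polytopes, applies a Dirichlet large-deviation bound to each piece, and controls the resulting Kullback--Leibler information numbers through continuity assumptions. A separate argument handles the lower tail of the optimal action. Each step is carried out once for the categorical algorithm \catso{} and once for the particle algorithm \patso{}.

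A two-action example shows why less is needed. Let scores lie in $[0,1]$, and let an action tried $T$ times in $t$ rounds receive the bonus $t^{1/4}/\sqrt T$. If the chosen action has bonus above $0.1$, it has been tried fewer than $100\sqrt t$ times. This happens in only $O(\sqrt n)$ of the first $n$ rounds. In any other round the winning index is at most $1.1$, so \emph{both} actions have been tried at least $\sqrt t/1.21$ times. A variance bound then makes a wrong choice an event of probability $O(t^{-1/2})$, and these probabilities again sum to $O(\sqrt n)$.

This paper turns the example into a proof. It contributes the following.
\begin{itemize}
\item We prove the main theorem of~\cite{source} from a subset of its hypotheses, with a smaller discretization bias (Theorem~\ref{thm:main}). Appendices~\ref{app:prelim}--\ref{app:mcts} contain the entire proof.
\item As a complement, we show when the hypothesis that the theorem places on internal nodes can be deduced from the leaves (Theorem~\ref{thm:verify}), and that it cannot simply be deleted (Proposition~\ref{prop:sharp}).
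\end{itemize}

\section{Related Work}

\textbf{MCTS with polynomial bonuses.}
Auger et al.~\cite{auger} used polynomial exploration to guarantee visits to every child and prove consistency. Shah et al.~\cite{shah} obtained the rate $n^{-1/2}$ by passing polynomial tail bounds up the tree, with a loss in the exponent at each level. Their scheme has been extended to power means~\cite{dam} and to entropic risk~\cite{santos}. The bandit theorems of~\cite{shah,dam,santos} need a large tail exponent and a bonus constant matched to the instance. Here the exponent is $2$ and the constant is arbitrary.

\textbf{Dirichlet Thompson sampling.}
The closest work is~\cite{source}, whose local analysis builds on Riou and Honda~\cite{riou} and Baudry et al.~\cite{baudry}. We know of no other proof of its theorem. Those methods identify the constant in front of $\log n$ in the number of suboptimal pulls, a term that is dominated here by the $\sqrt n$ cost of the bonus. We instead view the posterior as Rubin's Bayesian bootstrap~\cite{rubin} and bound its moments.

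\textbf{Borrowed ideas.}
From~\cite{source} we keep the division into a bandit step and a lifting step, the Lipschitz property of CVaR, and the pairing of each backup with an oracle backup. Splitting pulls by the size of the bonus is standard~\cite{auer}, as is comparing a node with its best arm after $n$ pulls~\cite{ks,shah}. Union bounds over geometric blocks are classical, and Tran et al.~\cite{tran} use them for accumulated child errors in graph search. Our lower bound adapts the chain of Coquelin and Munos~\cite{cm} and the visit-count recursion in~\cite{cm,om}.

\section{Setting}

\paragraph{Planning tree.}
We use the model of~\cite{source}. The tree has root $s_0$ and depth $H$. Each internal node has finitely many actions, and each action leads to finitely many children. Every traversal of an edge $(s,a)$ draws a fresh pair $(r,S)$, consisting of a reward in $[0,R_{\max}]$ and a child. The discount is $\gamma\in[0,1)$, and all values lie in $[0,R]$, where $R=R_{\max}/(1-\gamma)$.

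\paragraph{Nested CVaR target.}
Fix $\tau\in(0,1]$ and let $\CV(X)=\tau^{-1}\int_0^\tau F_X^{-1}(u)\,du$. At a leaf, $\Vt(s)$ is the CVaR of the rollout return. At an internal node,
\begin{equation}\label{eq:target}
\Qt(s,a)=\CV\bigl(r+\gamma\Vt(S)\bigr),\qquad \Vt(s)=\max_a\Qt(s,a).
\end{equation}

\paragraph{Rates.}
We say that $X_n$ has an \emph{$L^q$ rate} towards $x$ if $\|X_n-x\|_q=O(n^{-1/2})$. Implied constants may depend on the instance and on all fixed parameters, but never on a time or a visit count.

\section{Algorithms}

\subsection{Q-Edges as Lists}

In both algorithms an edge can be viewed as holding a list of numbers in $[0,R]$. A backup $Y$ appends the entry $\Pi Y$.
\begin{itemize}
\item For (uncapped) \patso{}, the list starts empty and $\Pi$ is the identity.
\item For \catso{}, the list starts with one copy of each of the edge's $N+1$ grid atoms, which is the unit Dirichlet prior, and $\Pi$ rounds to a nearest atom.
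\end{itemize}
The \emph{score} $\ch_m(s,a)$ is the CVaR of the empirical law of the list after $m$ backups. A \emph{Thompson score} is the CVaR of a freshly drawn law on the distinct entries, whose weights are Dirichlet with the multiplicities as parameters. When $s$ is fixed, we call its actions arms and write $\ch_{a,m}$ for $\ch_m(s,a)$.

\subsection{Selection and Backup}

Time is counted locally at each node. Let $s$ have $K$ arms, and let $T_a(t)$ count the pulls of $a$ in the first $t$ rounds. Each arm is first pulled once. After $t\ge K$ rounds, the node draws Thompson scores $\theta_a(t)$ and pulls an arm that maximizes the index\footnote{Using $t+1$ in the bonus, as in the bandit formulation of~\cite{source}, changes only constants.}
\[
\theta_a(t)+C\,t^{1/4}/\sqrt{T_a(t)},\qquad C>0 .
\]
It then draws $(r,S)$, visits $S$, and backs up $Y=r+\gamma\Vh(S)$, where $\Vh(S)$ is the value returned by that visit. At the end of round $n$ it returns
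\begin{equation}\label{eq:backup}
\Vh_n(s)=\sum_a\frac{T_a(n)}{n}\,\ch_{a,T_a(n)} .
\end{equation}
The visit that expands a node returns a rollout value $\Vh_0(s)\in[0,R]$. A leaf returns successive estimates $\Vh_k(s)\in[0,R]$, computed from its own randomness.

These sequences are almost surely infinite. Indeed, at a node visited infinitely often, some arm is pulled infinitely often and has bonus $o(t^{1/4})$. An arm pulled finitely often would have bonus of order $t^{1/4}$ and would eventually beat it in every round, a contradiction.

\subsection{The Fixed-Grid Target}

The fixed-grid target of \catso{} is obtained by rounding each backup in~\eqref{eq:target} to a nearest atom. Let $\Pi^-$ and $\Pi^+$ be the nearest-atom maps that round midpoints down and up, respectively. The recursion is $v=\Vt$ at the leaves and
\begin{equation}\label{eq:grid}
\CV(\Pi^-G)\le c(s,a)\le\CV(\Pi^+G),\qquad G=r+\gamma v(S),\qquad v(s)=\max_a c(s,a).
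\end{equation}
The two bounds coincide unless $G$ puts mass exactly on a midpoint; Remark~\ref{rem:compare} addresses that case. The grids have \emph{mesh} $\Delta_N>0$ if $|\Pi Y-Y|\le\Delta_N$ for every backup $Y$.

\section{Theoretical Analysis}

The argument has three steps. A bandit bound gives the rate at one node, a lifting lemma relates an edge to its children, and backward induction identifies the limit. The first step is proved in Appendix~\ref{app:bandit} and the other two in Appendix~\ref{app:mcts}. The main theorem needs only the case $p=q=1$ of the statements below. General exponents have the same proofs and are used in Section~\ref{sec:verify}.

\subsection{Non-Stationary CVaR Bandits}

Fix an internal node. Given numbers $c_a$ indexed by its arms, write $c_\star=\max_a c_a$.

\begin{assumption}[Concentration of the scores]\label{ass}
There are numbers $c_a=c(s,a)$ with a unique maximizer, and a constant $A$, such that $\PP(|\ch_{a,m}-c_a|>\varepsilon)\le A/(m\varepsilon^2)$ for all $a$, $m\ge1$ and $\varepsilon>0$.
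\end{assumption}

\begin{lemma}[Suboptimal pulls]\label{lem:pulls}
Let $p\ge1$ and $\delta>0$. Suppose that $\PP(|\ch_{a,m}-c_a|>\delta)=O(m^{-p})$ for every arm $a$. Then
\begin{enumerate}
\item[(i)] $\PP(|\ch_{a,m}-c_a|>2\delta\text{ for some }m\ge k)=O(k^{-p})$ for real $k>0$;
\item[(ii)] $\|T_a(n)\|_p=O(\sqrt n)$ whenever $c_a\le c_\star-8\delta$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Rate at one node]\label{thm:bandit}
Let $p\ge1$. Suppose that Assumption~\ref{ass} holds with the bound $A/(m\varepsilon^2)^p$. Then $\Vh_n(s)$ has an $L^p$ rate towards $c_\star$.
\end{theorem}

\subsection{Lifting Across One Edge}

Rounding is discontinuous, so we bracket it between Lipschitz functions. One lemma then serves for all three targets.

\begin{lemma}[Lipschitz bracketing]\label{lem:lift}
Fix an edge $(s,a)$ and $q\ge1$. Suppose that, for each child $s'$, $\Vh_k(s')$ has an $L^q$ rate towards some $v(s')$, and put $G=r+\gamma v(S)$. Let $g,f:[0,R]\to[0,R]$ be Lipschitz functions with $g(Y)\le\Pi Y\le f(Y)$ for every backup $Y$. Then
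\[
\CV(g(G))-\xi_m\ \le\ \ch_m(s,a)\ \le\ \CV(f(G))+\xi_m
\]
for random variables $\xi_m\ge0$ with $\|\xi_m\|_q=O(m^{-1/2})$.
\end{lemma}

\subsection{From One Node to the Tree}

\begin{theorem}[Convergence of \catso{} and \patso{}]\label{thm:main}
Run either algorithm. Suppose that every leaf estimator has an $L^1$ rate towards $\Vt$, and that Assumption~\ref{ass} holds at every internal node. Put $v=\Vt$ at the leaves and $v(s)=\max_a c(s,a)$ elsewhere. Then there is a constant $C'$ such that
\[
\EE\bigl|\Vh_n(s_0)-v(s_0)\bigr|\le C'n^{-1/2}\qquad\text{for all }n\ge1 .
\]
For \patso{}, $v=\Vt$. For \catso{}, $v$ is the fixed-grid target~\eqref{eq:grid}, and if the grids have mesh $\Delta_N$, then
\[
\EE\bigl|\Vh_n(s_0)-\Vt(s_0)\bigr|\le C'n^{-1/2}+\Delta_N\sum_{h=0}^{H-1}\gamma^h .
\]
\end{theorem}

The same bounds follow for the simple regret of~\cite{source}, which is the signed version of this error.

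\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem~5.6 of~\cite{source} assumes the $L^1$ rate at the leaves, unique optimal actions, and that Theorem~5.4 of that paper applies at every internal node. The first hypothesis of the latter is their Assumption~5.2, which contains our Assumption~\ref{ass}. We use neither the further regularity conditions of their bandit theorem nor its conclusion. Our bias is at most $H\Delta_N$, in place of $O(\Delta_N/\tau)$.

No convention for mass on a midpoint is given in~\cite{source}, and~\eqref{eq:grid} allows any. If one is prescribed, and the $c(s,a)$ are taken to be the target's Q-values as in~\cite[Remark~5.3]{source}, then $v$ is that particular target. Thus Theorem~\ref{thm:main} contains the original statement.
\end{remark}

\subsection{Verifying the Concentration Hypothesis}\label{sec:verify}

Lemma~\ref{lem:lift} preserves the moment exponent and Theorem~\ref{thm:bandit} halves it. Starting from $2^H$ moments at the leaves, we can therefore avoid assuming any concentration inside the tree.

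\begin{theorem}[Convergence from the leaves]\label{thm:verify}
Suppose that every leaf estimator has an $L^{2^H}$ rate towards $\Vt$. This holds, in particular, for the empirical CVaR of independent rollouts.
\begin{enumerate}
\item[(a)] For \patso{} with unique optimal actions, Assumption~\ref{ass} holds at every internal node, so Theorem~\ref{thm:main} applies.
\item[(b)] The same is true for \catso{} if the fixed-grid target has unique optimal actions and, for some $\Lambda$, every edge satisfies $\PP(\operatorname{dist}(G,\mathcal M)\le x)\le\Lambda x$ for all $x\ge0$. Here $G$ is as in~\eqref{eq:grid} and $\mathcal M$ is the set of midpoints of the grid.
\item[(c)] For \catso{} with mesh $\Delta_N$ and no further condition, $\EE|\Vh_n(s_0)-\Vt(s_0)|\le O(n^{-1/2})+3\cdot10^H\Delta_N$.
\end{enumerate}
\end{theorem}

\begin{proposition}[The exponent $2^H$ is sharp]\label{prop:sharp}
Let $\gamma\in(0,1)$ and $1\le q<2^H$. There is a depth-$H$ instance with unique optimal actions, whose leaf estimators have an $L^q$ rate, on which \patso{} satisfies $\EE|\Vh_n(s_0)-\Vt(s_0)|=\Omega\bigl(n^{-q/2^{H+1}}\bigr)$.
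\end{proposition}

Both results are proved in Appendix~\ref{app:verify}. For $q=H=2$, the leaves obey a tail bound $A/(m\varepsilon^2)$, yet the root error is $\Omega(n^{-1/4})$. Hence that tail bound alone does not propagate up the tree, contrary to the induction described in~\cite[Remark~5.3]{source}. This does not affect the statement of their Theorem~5.6, which assumes the bound at every internal node.

\section{Discussion}

The rate $n^{-1/2}$ depends on little about Thompson sampling. It is enough that the sampled score is bounded and has mean squared deviation $O(1/m)$ from the empirical score. As in~\cite{source}, the constants depend on the action gaps, the risk level and the depth, and we have not optimized them. Capped particles and adaptive grids lie outside the original theorem and are not treated here.

\appendix

\section{CVaR Preliminaries}\label{app:prelim}

We use the formula $\CV(X)=\max_\eta\{\eta-\tau^{-1}\EE(\eta-X)_+\}$ for bounded $X$, in which the maximum is attained at $F_X^{-1}(\tau)$~\cite{ru}. It shows that CVaR is monotone, commutes with adding constants, and satisfies
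\begin{equation}\label{eq:couple}
\CV(X)-\CV(X')\le\tau^{-1}\EE(X-X')_+
\end{equation}
under any coupling. For laws on $[0,R]$ we have $\EE(\eta-X)_+=\int_0^\eta F_X(x)\,dx$, so it also gives
\begin{equation}\label{eq:cdf}
|\CV(F)-\CV(F')|\le\frac1\tau\int_0^R|F(x)-F'(x)|\,dx .
\end{equation}
Adding $u$ entries to a list of length $\ell$ moves its empirical distribution function by at most $u/(\ell+u)$. Hence scores change slowly:
\begin{equation}\label{eq:slow}
|\ch_{a,m}-\ch_{a,j}|\le\frac R\tau\Bigl(1-\frac jm\Bigr),\qquad 1\le j\le m .
\end{equation}

For $q\ge2$, martingale differences $Z_i$ satisfy
\begin{equation}\label{eq:burk}
\|Z_1+\dots+Z_m\|_q\le B_q\sqrt m\,\max_i\|Z_i\|_q ,
\end{equation}
where $B_q$ depends only on $q$~\cite{burk}. Theorem~\ref{thm:main} needs this only for $q=2$ and independent summands, where it follows from additivity of variance.

\begin{lemma}[Sampling noise]\label{lem:noise}
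Let $F$ be a law on $[0,R]$ and let $q\ge1$. Suppose that either
\begin{enumerate}
\item[(a)] $F'$ is the empirical law of $m$ independent samples from $F$, or
\item[(b)] $F$ is the empirical law of a fixed list $x_1,\dots,x_m$ and $F'$ is its Dirichlet reweighting.
\end{enumerate}
Then $\|\CV(F')-\CV(F)\|_q=O(m^{-1/2})$, uniformly in $F$.
\end{lemma}

\begin{proof}
We may take $q\ge2$. By~\eqref{eq:cdf} and Minkowski's inequality, it suffices to show that $\|F'(x)-F(x)\|_q=O(m^{-1/2})$ uniformly in $x$ and $F$. In case (a) this is~\eqref{eq:burk}.

In case (b), realize $F'$ by giving $x_i$ the weight $W_i/W$, where the $W_i$ are independent standard exponentials and $W=\sum_iW_i$. The numbers $w_i=\mathbf 1\{x_i\le x\}-F(x)$ lie in $[-1,1]$ and sum to zero, so
\[
W\,\bigl(F'(x)-F(x)\bigr)=\sum_i w_i(W_i-1).
\]
The right side has norm $O(\sqrt m)$ by~\eqref{eq:burk}. On the left, $W$ is independent of the normalized weights, and $\|W\|_q\ge\EE W=m$.
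\end{proof}

\section{Local Bandit Analysis}\label{app:bandit}

\begin{proof}[Proof of Lemma~\ref{lem:pulls}]
(i) Choose $\rho>1$ with $(R/\tau)(1-1/\rho)\le\delta$, and put $m_i=\lceil k\rho^i\rceil$ for $i\ge0$. Every integer $m\ge k$ satisfies $m_i\le m\le\rho m_i$ for some $i$, and then $|\ch_{a,m}-\ch_{a,m_i}|\le\delta$ by~\eqref{eq:slow}. The probability in (i) is therefore at most
\[
\sum_{i\ge0}\PP\bigl(|\ch_{a,m_i}-c_a|>\delta\bigr)=O\Bigl(\sum_{i\ge0}(k\rho^i)^{-p}\Bigr)=O(k^{-p}).
\]

(ii) Suppose that $a$ is chosen after $t$ rounds, where $K\le t<n$. If its bonus exceeds $\delta$, then $T_a(t)<C^2\sqrt n/\delta^2$. Each such choice increases $T_a$, so
\begin{equation}\label{eq:count}
T_a(n)\le1+\frac{C^2\sqrt n}{\delta^2}+\sum_{t=K}^{n-1}\mathbf 1_{E_t},
\end{equation}
where $E_t$ is the event that $a$ is chosen after $t$ rounds with bonus at most $\delta$.

On $E_t$, every index is at most $\theta_a(t)+\delta\le R+\delta$. Scores and bonuses are nonnegative, so every arm $b$ satisfies
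\[
T_b(t)\ge k:=\frac{C^2\sqrt t}{(R+\delta)^2}\qquad\text{and}\qquad\theta_b(t)\le\theta_a(t)+\delta .
\]
If all Thompson scores were within $3\delta$ of the corresponding $c_b$, the second inequality would give $c_\star\le c_a+7\delta$, which is false. So on $E_t$ some arm $b$ has $T_b(t)\ge k$ and
\[
|\ch_{b,T_b(t)}-c_b|>2\delta\qquad\text{or}\qquad|\theta_b(t)-\ch_{b,T_b(t)}|>\delta .
\]
The first alternative has probability $O(k^{-p})$ by (i). So does the second: condition on the history before the Thompson draw, and apply Markov's inequality and Lemma~\ref{lem:noise}(b) with $q=2p$. Hence $\|\mathbf 1_{E_t}\|_p=\PP(E_t)^{1/p}=O(t^{-1/2})$. Taking norms in~\eqref{eq:count} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Let $\star$ be the best arm and put $U_n=n-T_\star(n)$. Lemma~\ref{lem:pulls}, with $8\delta$ no larger than any gap, gives $\|U_n\|_p=O(\sqrt n)$. For $n\ge K$, by~\eqref{eq:backup} and~\eqref{eq:slow},
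\begin{align*}
|\Vh_n(s)-c_\star|
&\le|\Vh_n(s)-\ch_{\star,T_\star(n)}|+|\ch_{\star,T_\star(n)}-\ch_{\star,n}|+|\ch_{\star,n}-c_\star|\\
&\le\Bigl(R+\frac R\tau\Bigr)\frac{U_n}{n}+|\ch_{\star,n}-c_\star| .
\end{align*}
The last term has a deterministic sample size. By hypothesis, $\sqrt n\,|\ch_{\star,n}-c_\star|$ exceeds $x$ with probability at most $Ax^{-2p}$, so it is bounded in $L^p$.
\end{proof}

\section{MCTS Convergence Proofs}\label{app:mcts}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Write the $i$th backup as $Y_i=r_i+\gamma\Vh_{k_i}(S_i)$, and put $G_i=r_i+\gamma v(S_i)$. The $G_i$ are independent copies of $G$. A child is reached only through this edge, so the pairs $(S_i,k_i)$ are distinct and $k_i\le i$. Therefore, on every sample path,
\begin{equation}\label{eq:drift}
D_m:=\frac1m\sum_{i=1}^m|Y_i-G_i|\le\frac1m\sum_{s'}\sum_{k=0}^m|\Vh_k(s')-v(s')| .
\end{equation}
Taking norms gives $\|D_m\|_q=O(m^{-1/2})$.

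Deleting the prior atoms, if any, changes the score by $O(1/m)$, by~\eqref{eq:cdf}. Pair each remaining entry $\Pi Y_i$ with $f(G_i)$, and note that $\Pi Y_i-f(G_i)\le\operatorname{Lip}(f)\,|Y_i-G_i|$. If $F_m$ is the empirical law of $f(G_1),\dots,f(G_m)$, then~\eqref{eq:couple} gives
\[
\ch_m(s,a)\le\CV(F_m)+\operatorname{Lip}(f)\,D_m/\tau+O(1/m).
\]
By Lemma~\ref{lem:noise}(a), $\CV(F_m)$ has an $L^q$ rate towards $\CV(f(G))$. This proves the upper bound, and the lower bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At every node, $\Vh_n(s)$ has an $L^1$ rate towards $v(s)$. This is assumed at the leaves, and elsewhere it is Theorem~\ref{thm:bandit} with $p=1$. It remains to identify $v$.

Lemma~\ref{lem:lift} applies at every edge with $q=1$. Since $\ch_m(s,a)\to c(s,a)$ in probability, every admissible pair $g,f$ satisfies
\[
\CV(g(G))\le c(s,a)\le\CV(f(G)),\qquad G=r+\gamma v(S).
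\]

\emph{I: \patso{}.} Take $g(x)=f(x)=x$. Then $v$ satisfies~\eqref{eq:target}, so $v=\Vt$ by backward induction.

\emph{II: \catso{}, fixed-grid target.} Replace each jump of $\Pi$ by a linear ramp of small width $\eta$. Placing the ramps just left of the midpoints gives $f\ge\Pi^+$, and placing them just right gives $g\le\Pi^-$. As $\eta\downarrow0$, these functions converge pointwise to $\Pi^+$ and $\Pi^-$. Bounded convergence and~\eqref{eq:couple} give~\eqref{eq:grid}.

\emph{III: \catso{}, unprojected target.} Take $g(x)=\max(x-\Delta_N,0)$ and $f(x)=\min(x+\Delta_N,R)$. CVaR is monotone and commutes with constants, so $|c(s,a)-\CV(G)|\le\Delta_N$. For the same reason,
\[
|v(s)-\Vt(s)|\le\Delta_N+\gamma\max_{s'}|v(s')-\Vt(s')|,
\]
where $s'$ ranges over the children of $s$. Iterating from the leaves gives $|v(s_0)-\Vt(s_0)|\le\Delta_N\sum_{h<H}\gamma^h$.
\end{proof}

\section{Proofs of the Complementary Results}\label{app:verify}

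Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
Independent rollouts have every $L^q$ rate by Lemma~\ref{lem:noise}(a). Each part is a backward induction on the depth $h$, with $p=2^h$.

(a) Suppose that the nodes at depth $h+1$ have an $L^{2p}$ rate towards $\Vt$. By Lemma~\ref{lem:lift} with $g(x)=f(x)=x$, the scores at depth $h$ have an $L^{2p}$ rate towards $\Qt$. Markov's inequality gives both Assumption~\ref{ass} and the hypothesis of Theorem~\ref{thm:bandit}. That theorem yields an $L^p$ rate at depth $h$.

(b) Repeat (a) with the fixed-grid target $v$. The proof of Lemma~\ref{lem:lift} works with $g=f=\Pi$ once we know that
\[
\Bigl\|\sum_{i\le m}|\Pi Y_i-\Pi G_i|\Bigr\|_{2p}=O(\sqrt m).
\]
The $i$th term is at most $RI_i$, where $I_i=\mathbf 1\{\operatorname{dist}(G_i,\mathcal M)\le|Y_i-G_i|\}$. The visit to $S_i$ does not read $r_i$, so we may draw $r_i$ after that visit. Let $\mathcal F_i$ be the history just before this draw. It determines $S_i$, $|Y_i-G_i|$ and $I_1,\dots,I_{i-1}$. Hence $\EE[I_i\mid\mathcal F_i]\le(\Lambda/\pi)|Y_i-G_i|$, where $\pi$ is the smallest positive transition probability. Applying~\eqref{eq:burk} to $I_i-\EE[I_i\mid\mathcal F_i]$ gives
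\[
\Bigl\|\sum_{i\le m}I_i\Bigr\|_{2p}\le B_{2p}\sqrt m+\frac\Lambda\pi\,m\|D_m\|_{2p}=O(\sqrt m).
\]

(c) Put $\beta_H=0$ and $\beta_h=10(\beta_{h+1}+2\Delta_N)$, so that $\beta_0\le3\cdot10^H\Delta_N$. We show that, at depth $h$,
\[
\bigl\|\bigl(|\Vh_n(s)-\Vt(s)|-\beta_h\bigr)_+\bigr\|_p=O(n^{-1/2}).
\]
Assume this at depth $h+1$, and let $\beta=\beta_{h+1}+\Delta_N$ and $G_i=r_i+\gamma\Vt(S_i)$. Then
\[
\bigl(|\Pi Y_i-G_i|-\beta\bigr)_+\le\bigl(|\Vh_{k_i}(S_i)-\Vt(S_i)|-\beta_{h+1}\bigr)_+ .
\]
Sum as in~\eqref{eq:drift}, and pair $\Pi Y_i$ with $G_i\pm\beta$ in the proof of Lemma~\ref{lem:lift}. This gives
\[
\bigl\|\bigl(|\ch_m(s,a)-\Qt(s,a)|-\beta\bigr)_+\bigr\|_{2p}=O(m^{-1/2}).
\]
By Markov's inequality, Lemma~\ref{lem:pulls} applies with $c_a=\Qt(s,a)$ and $\delta=\beta+\Delta_N$. By its part (ii), the arms with gap at least $8\delta$ or with fewer than $\sqrt n$ pulls have total weight $O(n^{-1/2})$ in~\eqref{eq:backup}, measured in $L^p$. By its part (i), outside an event of probability $O(n^{-p/2})$, every other arm has score within $2\delta+8\delta=\beta_h$ of $\Vt(s)$. This completes the induction.
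\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take a chain $s_0,\dots,s_H$ and put $u_h=\gamma^{H-h}(H-h)/(2H)$. At $s_h$ with $h<H$, the action \emph{continue} pays $0$ and leads to $s_{h+1}$. The action \emph{stop} pays $u_h$ and leads to a one-action branch on which all rewards and estimates are $0$. The rollout policy stops at these nodes, and its return from $s_H$ is $1$. Thus $\Vt(s_h)=\gamma^{H-h}\ge2u_h$, and continuing is uniquely optimal.

Let $M$ be an independent random integer with $\PP(M\ge k)=k^{-q/2}$ for $k=1,2,\dots$. On its $k$th visit, let the leaf $s_H$ return the estimate $\mathbf 1\{k>M\}$. Its $L^q$ error is exactly $k^{-1/2}$.

Until this leaf first returns $1$, backward induction shows that $s_h$ returns only values at most $u_h$. During that period, the Thompson score of \emph{continue} at $s_h$ is at most $\gamma u_{h+1}\le u_h-\delta$, where $\delta=\gamma^H/(2H)$, while that of \emph{stop} equals $u_h$. After its first pull, \emph{continue} is therefore chosen only when its bonus is at least $\delta$. Consequently, $k$ visits to $s_h$ produce at most $L\sqrt k$ visits to $s_{h+1}$, where $L=1+C^2/\delta^2$.

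Iterating, the first $n$ rollouts make at most $L^2n^{1/2^H}$ visits to $s_H$ during that period, counting the visit that ends it. If $M\ge L^2n^{1/2^H}$, the period therefore does not end within $n$ rollouts, and the root error is at least $\gamma^H/2$. This event has probability $\Omega\bigl(n^{-q/2^{H+1}}\bigr)$.
\end{proof}

\end{document}
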